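# The Exponent of Certificates for Planar k-Line Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $(\varepsilon,k)$-certificate for a finite set $P\subset\mathbb{R}^2$ is a subset $Q$ such that any $k$ strips of equal width that cover $Q$ also cover $P$ once they are widened by a factor $1+\varepsilon$. Agarwal, Procopiuc, and Varadarajan proved that the size of a certificate can be bounded independently of $|P|$. We ask how large it has to be. For every fixed $k\ge2$, the worst-case size is $\varepsilon^{-(k+1)/2+o(1)}$ as $\varepsilon\to0$. For a fixed number $k$ of intervals on the real line, it is $\Theta(\varepsilon^{-k/2})$ if $k$ is even and $\Theta((\varepsilon^{-1}\log\varepsilon^{-1})^{(k-1)/2})$ if $k$ is odd.

For even $k$, the planar exponent comes from the minimal distance problem, which arose in work on Heilbronn's triangle problem. Our lower bound uses a recent construction of Pohoata. For the upper bound we extend a theorem of Cohen, Pohoata, and Zakharov from lines to rays. This extension also gives a $(1+\varepsilon)$-approximation for planar 2-line center in $O(n+\varepsilon^{-5/2-\eta})$ time, for any fixed $\eta>0$. The previous bound was $O(n+\varepsilon^{-3}\log\varepsilon^{-1})$.

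## 1 Introduction

**Problem statement and motivation.** The planar $k$-line center problem is to cover $n$ points by $k$ strips of the smallest common radius $w^*$. Agarwal, Procopiuc, and Varadarajan [2] based their approximation scheme for it on small certificates, which they derived from certificates for covering collinear points by $k$ intervals. Let $f(\varepsilon,k)$ be the worst-case size of a smallest certificate in the plane, and $g(\varepsilon,k)$ the same quantity on the line. These functions measure how far an instance can be thinned out before it is solved. Our goal is to find their growth as $\varepsilon\to0$.

The first interesting case is two strips and a fine grid in a square. Three strips can enclose a triangle of diameter $O(\varepsilon)$, so for $k=3$ about $\varepsilon^{-2}$ points must be kept. Two strips always leave a long thin region uncovered. It is not clear how much this saves for an arbitrary point set.

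**Previous results.** Lemmas 3.1 and 3.2 of [2] bound both $f$ and $g$ by $(k/\varepsilon)^{O(k)}$. For $k=1$, the $\varepsilon$-kernels of [1] give $f=O(\varepsilon^{-1/2})$. Har-Peled [7] showed that there are no small certificates for two slabs in $\mathbb{R}^3$. Chung, Maheshwari, and Smid [3] recently proved $f(\varepsilon,2)=O(\varepsilon^{-2})$ and $g(\varepsilon,2)=O(\varepsilon^{-1})$, and approximated 2-line center in $O(n+\varepsilon^{-3}\log\varepsilon^{-1})$ time.

The *minimal distance problem* asks for the largest number of points in the unit square, each with a line through it, such that every point is at distance at least $\delta$ from all lines but its own. Cohen, Pohoata, and Zakharov [4] proved the upper bound $\delta^{-3/2-o(1)}$ and deduced a new bound for Heilbronn's triangle problem. Pohoata [8] used number fields to show that the exponent is sharp. We know of no earlier publication that connects this problem with certificates.

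**Our results and techniques.** For fixed $k$, we determine $g$ up to a constant factor (Theorem 3.3). For fixed $k\ge2$, we show that $f=\varepsilon^{-(k+1)/2+o(1)}$ (Theorem 5.5). In particular, the exponent for two strips is $3/2$.

The main difficulty is the planar upper bound for even $k$. The region that two strips leave uncovered around a point contains a ray, but usually no line, so the theorem of [4] does not apply. We prove that its conclusion holds for rays (Theorem 4.4).

We take from [4] the rescaling of boxes of point–line pairs, the passage to a uniform subset, the high–low inequality, and the counting of coarse incidences through directions. We add two things. The first is a count of the incidences that lie *ahead* of a point. The second is a short random walk argument, which replaces their analysis of Lipschitz functions.

Section 2 fixes terminology. Sections 3, 4, and 5 treat the line, rays, and the plane. Section 6 gives the algorithm.

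## 2 Preliminaries

Throughout, $k$ and $\eta>0$ are fixed, constants may depend on them, and $\varepsilon>0$ is sufficiently small. The notation $O^*$ hides powers of $\log(1/\varepsilon)$.

A *strip* of radius $r$ consists of the points within distance $r$ of a line, its axis. Its $\varepsilon$-*expansion* has the same axis and radius $(1+\varepsilon)r$. The $\varepsilon$-expansion of an interval $I$ extends it by $\varepsilon|I|$ at each end. A $k$-*cover* of a set is a cover by $k$ intervals of arbitrary lengths (on the line), or by $k$ strips of equal radius (in the plane).

**Definition 2.1** ([2]) A subset $Q$ of a finite set $P$ is an $(\varepsilon,k)$-*certificate* if the $\varepsilon$-expansion of every $k$-cover of $Q$ covers $P$.

**Definition 2.2** A finite set $P$ is $(\varepsilon,k)$-*critical* if every $p\in P$ has a *witness*: a $k$-cover of $P\setminus\{p\}$ whose $\varepsilon$-expansion misses $p$.

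A critical set is its own only certificate, and all its subsets are critical.

The two $\delta$-*half-tubes* of slope $s$ at a point $p$ are the parts of $\{(x,y):|y-y_p-s(x-x_p)|\le\delta\}$ with $x\ge x_p$ and with $x\le x_p$.

**Lemma 2.3** *(a) Suppose a strip $\sigma$ misses the vertical segment of length $2\delta$ centered at $p$. For every $s$, one of the two $\delta$-half-tubes of slope $s$ at $p$ misses $\sigma$. Both do if $s$ is the slope of $\sigma$.*

*(b) Let $\Lambda\ge24$. A strip of radius at most $2$ that meets both $[0,\Lambda/2]\times[-1,1]$ and $\{\Lambda\}\times[-1,1]$ has a unit normal $(u_1,u_2)$ with $|u_1|\le12/\Lambda$. Its slope is at most $14/\Lambda$ in absolute value.*

**Proof:** (a) The segment lies in one of the two open half-planes outside $\sigma$. That half-plane is closed under translation in one of the directions $\pm(1,s)$, and in both if they are parallel to $\sigma$. (b) We have $|u_1|\Lambda/2\le4+2|u_2|\le6$. Hence $|u_1|\le1/2$ and $|u_2|\ge\sqrt3/2$. □

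## 3 Certificates on the Line

Let $m=\lfloor k/2\rfloor$.

**Lemma 3.1** *Every finite $P\subset\mathbb{R}$ has an $(\varepsilon,k)$-certificate of size $O((\varepsilon^{-1}\log\varepsilon^{-1})^m)$. If $k$ is even, it has one of size $O(\varepsilon^{-m})$.*

**Proof:** Split $P$ at the midpoint of its span into a left child $0$ and a right child $1$, and recurse until single points remain. We name nodes by binary strings. The *marker* of a node $\tau0$ is the rightmost point of $\tau$, and that of $\tau1$ is the leftmost point of $\tau$. If $\tau$ has span $\Delta$, each point of a child is at distance between $\Delta/2$ and $\Delta$ from that child's marker.

Let $L=\lceil\log_2(1/\varepsilon)\rceil+2$. Read a string from left to right. An occurrence of a letter $b$ that lies in no earlier $b$-window *opens a $b$-window*, which consists of its own position and the next $L-1$ positions. Let $n_b(\tau)$ be the number of $b$-windows, and call $\tau$ *cheap* if $n_0(\tau)+n_1(\tau)\le k$. The set $Q$ consists of the cheap leaves, together with the markers of all nodes $\tau b$ such that $\tau$ is cheap and the last letter opens a window.

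Let $p\in P\setminus Q$. The first $k+1$ windows on the path to $p$ supply $k+1$ markers in $Q$. In any $k$-cover of $Q$, two of them share an interval. If they come from different letters, then $p$ lies between them. Otherwise they lie on the same side of $p$ and their depths differ by at least $L$. Their distances from $p$ then have ratio at least $2^{L-1}\ge1+1/\varepsilon$, so the expanded interval contains $p$. Thus $Q$ is a certificate.

To bound $|Q|$, it suffices by symmetry to consider cheap strings with $n_1\le n_0$. Group together strings that agree after trailing zeros are deleted. The nodes of a group share their leftmost point, and appending $0$ opens a window for at most $k+1$ of them. So a group contributes $O(1)$ points. Cheap strings have length at most $kL$, and a group is determined by the positions and contents of its $1$-windows. Hence at most $(kL2^L)^j$ groups have $n_1=j$. Since $j\le m$, the first bound follows.

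Now let $k=2m$. The groups with $j<m$ contribute $O(2^{mL})$ points, so it remains to count strings with $n_0=n_1=m$. Suppose that exactly $mL-h$ positions of such a string lie in windows of both kinds. At most $2h$ of its positions do not, and the windows determine the letters there. The $i$th $b$-window starts between positions $(i-1)L+1$ and $(i-1)L+1+2h$. The length of the string is within $h$ of $mL$. The number of strings is therefore at most
$$\sum_{h\ge0}(2h+1)^{2m+1}2^{mL-h}=O(2^{mL}).\qquad\square$$

**Lemma 3.2** *There are $(\varepsilon,k)$-critical subsets of $\mathbb{R}$ of size $\Omega(\varepsilon^{-m})$ if $k=2m$, and of size $\Omega((\varepsilon^{-1}\log\varepsilon^{-1})^m)$ if $k=2m+1$.*

**Proof:** For $m=0$ take a single point. For $k=2m$, take the numbers $\sum_{i=1}^m d_i\varepsilon^i$ with integer digits $0\le d_i<\lfloor1/(4\varepsilon)\rfloor$. Fix one of them, $p$. The points that first differ from $p$ by having a smaller $i$th digit span an interval of length at most $\varepsilon^{i-1}/4$, at distance at least $\varepsilon^i/2$ from $p$. The same holds for a larger $i$th digit. These $2m$ intervals form a witness.

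For $k=2m+1$, let $B$ be the set of powers of $1/(1+5\varepsilon)$ in $[\varepsilon^{1/(2m)},1]$. Then $|B|=\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$. For each $b\in B^m$ take the point
$$p=t_1+\dots+t_m\in[0,2],\qquad t_i=\varepsilon^{i-1}b_1\cdots b_i.$$
Put $S=t_1+\dots+t_{i-1}$. The points that first differ from $p$ by having a smaller $b_i$ lie in $[S,\,S+\frac{1+2\varepsilon}{1+5\varepsilon}t_i]$. The expansion of this interval misses $p\ge S+t_i$.

It follows that the points are ordered lexicographically, with gaps of at least $\varepsilon t_m\ge\gamma:=\varepsilon^{m+1/2}$, and that these $m$ intervals cover all points to the left of $p$. The points to the right are covered by the $m+1$ intervals $[p+\gamma\varepsilon^{-j},p+\gamma\varepsilon^{-j-1}]$, $0\le j\le m$, whose expansions also miss $p$. □

**Theorem 3.3** *For fixed $k\ge1$, $g(\varepsilon,k)$ is $\Theta(\varepsilon^{-k/2})$ if $k$ is even and $\Theta((\varepsilon^{-1}\log\varepsilon^{-1})^{(k-1)/2})$ if $k$ is odd.*

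## 4 Points and Rays

A triple $\omega=(x,y,s)$ represents the ray of slope $s$ that starts at $(x,y)$ and points to the right. Put
$$D(\omega,\omega')=y'-y-s(x'-x).$$
A set of triples is $\delta$-*free* if $|D(\omega,\omega')|\ge\delta$ whenever $\omega\ne\omega'$ and $x\le x'$. Nothing is required when $x>x'$.

We begin with a form of the high–low inequality [4, Theorem 1.7], whose idea goes back to Roth. We include a proof for vertical distances.

**Lemma 4.1** *Let $\delta\le w\le1$ be powers of $2$, and let $A,B\subset[0,1)^3$ be finite sets with $|D|\ge\delta$ on $A\times B$. Let $\alpha(v)$ bound the number of elements of $A$ with $(s,y-sx)$ in any axis-parallel square of side $v$. Let $\beta(v)$ bound the number of elements of $B$ with $(x,y)$ in such a square. Then the number of pairs in $A\times B$ with $|D|\le w/2$ is*
$$O\Big(w\sum_{v}v^{-3/2}\sqrt{|A||B|\alpha(v)\beta(v)}\Big),$$
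*where $v$ ranges over the powers of $2$ in $(\delta,w]$.*

**Proof:** Fix a smooth $\varphi\ge0$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. Let $S(v)=v^{-1}\sum_{A\times B}\varphi(D/v)$. The number of pairs is at most $wS(w)$, and $S(\delta)=0$. So it suffices to bound each difference $S(v)-S(v/2)$.

Write $y=\ell_\omega(x)$ for the line of $\omega$, and let $\kappa(u)=\varphi(u)-2\varphi(2u)$. The difference equals $v^{-1}\sum_{\omega'\in B}F(x',y')$, where
$$F(x,y)=\sum_{\omega\in A}\kappa\big((y-\ell_\omega(x))/v\big).$$
For $i,j\in\{0,1\}$ let $F_{ij}=v^{i+j}\partial_x^i\partial_y^jF$. This is a sum of the same form, with $\kappa^{(i+j)}$ in place of $\kappa$ and coefficients in $[-1,1]$. On a square of side $v$, the fundamental theorem of calculus gives $\sup F^2=O(v^{-2}\sum_{i,j}\iint F_{ij}^2)$. Fix a smooth $\chi\ge0$ supported in $[-1,2]$ and equal to $1$ on $[0,1]$. By Cauchy–Schwarz,
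$$\Big(\sum_BF\Big)^2=O\Big(|B|\beta(v)v^{-2}\sum_{i,j}\iint F_{ij}^2\,\chi(x)\,dx\,dy\Big).$$

Let $K$ be the autocorrelation of $\kappa^{(i+j)}$. Since $\kappa^{(i+j)}$ has integral zero, $K$ is the second derivative of a smooth function supported in $[-2,2]$. When we expand $F_{ij}^2$, a pair of lines $\ell,\ell'$ contributes at most
$$v\Big|\int K\big((\ell(x)-\ell'(x))/v\big)\chi(x)\,dx\Big|.$$
If their slopes differ by $\Delta$, this is $O(v\min\{1,(v/\Delta)^3\})$, by two integrations by parts. It vanishes unless their intercepts differ by $O(\Delta+v)$. So for a given $\ell$ and $h\ge0$, only $O(4^h\alpha(v))$ lines with $\Delta\le2^hv$ contribute. As $\sum_h4^h8^{-h}$ converges, each double integral is $O(v|A|\alpha(v))$, and the lemma follows. □

Next we need a fact about random walks. (Related estimates for controlled walks appear in [6].) Let $N\ge2$. A *site* is a pair $(a,b)$ of nonnegative integers whose *level* $a+b$ is at most $N$. Suppose each site is declared terminal, diagonal, or splitting, and each nonterminal site has an integer step $j\ge1$.

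A walk starts at $(0,0)$ and stops at a terminal site. From a diagonal site it moves to $(a+j,b+j)$. From a splitting site it moves to $(a+j,b)$ or $(a,b+j)$ with equal probability. All destinations are assumed to be sites. Let $\pi(a,b)$ be the probability of visiting $(a,b)$.

**Lemma 4.2** *The sum of $\pi(a,b)^2$ over the splitting sites is at most $5N/\ln N$.*

**Proof:** Run two independent walks, always moving an unfinished walk of least level. When they are at $(a,b)$ and $(a',b')$, let $Z=(a-b)-(a'-b')$, so that $|Z|\le2N$. If both walks visit a splitting site, then both are there when the first one leaves it. Our sum is thus at most the expected number $E$ of splitting moves made while $Z=0$.

Let $\psi(z)=|z|\ln(8N/|z|)$, with $\psi(0)=0$. On $[0,2N]$ this function is increasing and at most $3N$. We claim that
$$\psi(z+j)+\psi(z-j)-2\psi(z)\ge-2j\qquad\text{if }|z|+j\le2N.$$
We may assume $z\ge0$. For $j\le z$, the left side is at least $-(z+j)\ln(1+j/z)\ge-2j$. For $j>z$, it is at least $\psi(2z)-2\psi(z)=-2z\ln2$. This proves the claim.

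Diagonal moves do not change $Z$. A splitting move changes $\psi(Z)$ by at least $-j$ in expectation, and by $\psi(j)\ge\ln N$ if $Z=0$. The steps of the two walks total at most $2N$. Hence $3N\ge E\ln N-2N$. □

Now fix integers $t\ge1$ and $N\ge2t$. Let $W$ be a power of $2$ that is large in terms of $N$, and let $X\subset[0,1)^3$ be nonempty and $W^{-N}$-free. We write $A\lesssim B$ for $A\le W^cB$, where $c$ is an *absolute* constant.

For a site $(a,b)$, the $(a,b)$-*boxes* are the sets of triples with
$$x-x_0\in[0,W^{-a}),\qquad s-s_0\in[0,W^{-b}),\qquad y-s_0x-y_0\in[0,W^{-a-b}),$$
where $x_0,s_0,y_0$ are multiples of $W^{-a},W^{-b},W^{-a-b}$, respectively. They partition $\mathbb{R}^3$, and the $(a+j,b)$-boxes refine them. The *rescaling*
$$(x,y,s)\mapsto\big(W^a(x-x_0),\ W^{a+b}(y-s_0x-y_0),\ W^b(s-s_0)\big)$$
maps a box onto $[0,1)^3$, preserves the order of $x$-coordinates, and multiplies $D$ by $W^{a+b}$. A $\delta$-free subset of $[0,1)^3$ has at most one element with $(x,y)$ in a given half-open square of side $\delta/2$. So an $(a,b)$-box contains at most $4W^{2(N-a-b)}$ elements of $X$.

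Consider the $J\le(N+1)^4$ partitions of $X$ obtained as common refinements of two box partitions, possibly equal. After shrinking $X$ by a factor of at most $W$, we may assume that $X$ is *uniform*: in each of these partitions, the sizes of any two nonempty classes are within a factor $W$.

To see this, label each element by the sizes of its $J$ classes, rounded down to powers of $2$. There are at most $H=(1+\log_2|X|)^J$ labels. Keep the elements with the most common label $(m_1,\dots,m_J)$. Then repeatedly delete any class of the $i$th partition that has fewer than $m_i/(2JH)$ elements left. That partition has at most $|X|/m_i$ classes in play, so at least $|X|/(2H)$ elements survive. The remaining class sizes in each partition are within a factor $4JH\le W$.

Let $M(a,b)$ be the largest number of elements of the uniform set $X$ in an $(a,b)$-box. Let $\theta(a,b)\in[1,W^t]$ be the largest number of values that $\lfloor W^{b+t}s\rfloor$ takes on the elements in one such box. For $a+b\le N-2t$ put
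$$\lambda(a,b)=\log_W\frac{\theta(a,b)}{\theta(a+t,b)}\in[0,t].$$
If $b$ and the residue of $a$ modulo $t$ are fixed, the sum of $\lambda(a,b)$ telescopes to at most $t$. Therefore
$$\sum\lambda(a,b)^2\le t^3N.\tag{1}$$

**Lemma 4.3** *If $a+b\le N-2t$, then at least one of the following holds:*

1. $M(a,b)\lesssim W^{3t}M(a+t,b+t)$.
2. $M(a,b)\lesssim W^{3j/2+\lambda(a,b)}\sqrt{M(a+j,b)\,M(a,b+j)}$ *for some integer $j$ with $t\le j\le N-a-b$.*

**Proof:** Let $Y$ be the part of $X$ in a fullest $(a,b)$-box, in rescaled coordinates, and let $V=W^t$. The $(a+t,b)$-boxes cut $Y$ into *squares*, and the $(a,b+t)$-boxes cut it into *tubes*. A *cell* is the intersection of a square and a tube. We count only nonempty sets. A *column* is a range $i/V\le x<(i+1)/V$.

In a square, $x$ and $y$ vary by less than $1/V$. In a tube, $s$ lies in some $[s_1,s_1+1/V)$, and $y-s_1x$ varies by less than $1/V$. There are at most $3V\theta(a,b)\le3V^2$ tubes, so by uniformity each has size $\gtrsim|Y|/V^2$. A tube that lies in one column meets at most $V$ of the $(a+t,b+t)$-boxes, which gives the first alternative. Assume from now on that every tube meets at least two columns.

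Let $I$ be the number of pairs $(\omega,\omega')\in Y^2$ such that $|D(\omega,\omega')|\le4/V$ and $\omega'$ is in a later column than $\omega$. We first bound $I$ from below.

Let $\nu$ be the size of a cell. By uniformity, every cell has size within a factor $W$ of $\nu$, and every square has size $\gtrsim\theta(a+t,b)\nu$. Consider a tube $T$ that meets $c\ge2$ columns. It has at most $3c$ cells, so $|T|\lesssim c\nu$. Hence there are $\gtrsim c^2\nu\gtrsim|T|^2/\nu$ ways to choose $\omega\in T$ and a cell of $T$ in a later column. Every $\omega'$ in the square containing that cell satisfies $|D(\omega,\omega')|\le4/V$, and the resulting pairs are distinct. By Cauchy–Schwarz,
$$I\gtrsim\theta(a+t,b)\sum_T|T|^2\gtrsim W^{-\lambda(a,b)}|Y|^2/V.\tag{2}$$

For an upper bound, note that each counted pair has $x$ in the left half and $x'$ in the right half of some dyadic interval of length at least $2/V$. For each such interval, let $A$ and $B$ be the parts of $Y$ over its two halves. Freeness lets us apply Lemma 4.1 with $w=8/V$ and $\delta=W^{a+b-N}$. Over all these intervals, $\sum\sqrt{|A||B|}\le|Y|\log_2V$.

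Each scale $v$ that occurs is within a factor $W$ of $W^{-j}$ for some $t\le j\le N-a-b$. A square of side $W^{-j}$ in the coordinates $(x,y)$ corresponds to $O(1)$ of the $(a+j,b)$-boxes. In the coordinates $(s,y-sx)$ it corresponds to $O(1)$ of the $(a,b+j)$-boxes. We may thus take $\beta(v)\lesssim M(a+j,b)$ and $\alpha(v)\lesssim M(a,b+j)$. The logarithmic factors are smaller than $W$, so for some $j$,
$$VI\lesssim|Y|\,W^{3j/2}\sqrt{M(a+j,b)M(a,b+j)}.$$
Together with (2), this is the second alternative. □

**Theorem 4.4** *For fixed $C,\eta>0$, every $\delta$-free subset of $[-C,C]^3$, where $0<\delta<1$, has $O(\delta^{-3/2-\eta})$ elements.*

**Proof:** A translation, a shear, and a scaling of the plane move all triples into $[0,1)^3$ and change $\delta$ by a constant factor. We choose $t$ and $N$ below, in terms of $\eta$, and may assume that $\delta$ is small. Let $W$ be the least power of $2$ with $W^{-N}\le\delta$, and pass to a uniform subset $X$.

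Call a site terminal if its level exceeds $N-2t$. At such a site $\log_WM\le4t+1$. Call any other site diagonal, with step $t$, if the first alternative of Lemma 4.3 holds. Otherwise call it splitting, with the step $j$ of the second alternative.

In one move of the walk, the expected decrease of $\log_WM$ is at most $\frac32$ times the gain in level, plus $O(1)$, plus $\lambda(a,b)$ if the site is splitting. There are at most $N/t$ moves. By (1), Lemma 4.2, and Cauchy–Schwarz, the expected total of the terms $\lambda$ is at most $N\sqrt{5t^3/\ln N}$. Since $M(0,0)=|X|$, the original set has at most $W^{\gamma N}$ elements, where
$$\gamma=\frac32+O\Big(\frac1t+\frac tN\Big)+\sqrt{\frac{5t^3}{\ln N}}$$
with an absolute implied constant. Choose $t$ and then $N$ so that $\gamma\le3/2+\eta$, and use $W^N\le2^N/\delta$. □

## 5 Certificates in the Plane

We first reduce the upper bound to one for critical sets. The argument is the standard sampling lemma; see [5].

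**Lemma 5.1** *If every $(\varepsilon/3,k)$-critical planar set has at most $\mu$ points, then $f(\varepsilon,k)=O(\mu\log\varepsilon^{-1})$.*

**Proof:** By [2, Lemma 3.2], $P$ has an $(\varepsilon/3,k)$-certificate $U$ of size $\varepsilon^{-O(1)}$. Say that $R$ *guards* $p$ if the $(\varepsilon/3)$-expansion of every $k$-cover of $R$ contains $p$. In any finite set $S$, the points $p$ not guarded by $S\setminus\{p\}$ form a critical set.

If $|U|\ge2\mu$, choose a random $2\mu$-subset $S\subseteq U$ and a random $p\in S$. Then $R=S\setminus\{p\}$ guards $p$ with probability at least $1/2$. Given $R$, the point $p$ is uniform in $U\setminus R$. So some $R$ guards at least half of $U$.

Repeat with the unguarded points until fewer than $2\mu$ remain, and add those. The $O(\mu\log\varepsilon^{-1})$ chosen points guard all of $U$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, they form a certificate for $P$. □

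Call a finite planar set $Z$ *$j$-isolated* if each $p\in Z$ has $j$ affine functions $h$, with $|\partial_yh|\le1$ and $h(p)>1+\varepsilon$, such that every other point of $Z$ satisfies $|h|\le1$ for one of them. A critical set whose witnesses have radius at least $1$ is $k$-isolated. Scaling the $x$-axis preserves isolation.

**Lemma 5.2** *Let $Z$ be $j$-isolated, where $1\le j\le k$. If the $y$-coordinates in $Z$ span at most $\varepsilon/8$, then $|Z|=O^*(\varepsilon^{-\lfloor j/2\rfloor})$. If they span at most $2$, then $|Z|=O^*(\varepsilon^{-1-\lfloor j/2\rfloor})$.*

**Proof:** In the first case, project $Z$ onto the horizontal line through one of its points. Each $h$ changes by at most $\varepsilon/8$, so the projection is injective. On the interval spanned by the projections of the points covered by $h$, we have $|h|\le1+\varepsilon/8$. On its $(\varepsilon/4)$-expansion, $|h|\le(1+\varepsilon/2)(1+\varepsilon/8)<1+7\varepsilon/8$. So the projection is $(\varepsilon/4,j)$-critical, and Lemma 3.1 applies. In the second case, cut $Z$ into $O(1/\varepsilon)$ such rows. □

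**Lemma 5.3** *For $k\ge2$, an $(\varepsilon,k)$-critical planar set $P$ has $O(\varepsilon^{-(k+1)/2-\eta})$ points. For odd $k$ it has $O^*(\varepsilon^{-(k+1)/2})$ points.*

**Proof:** Enlarging the witnesses slightly, we may assume that their radii are positive. The witness of least radius covers all points but one. At the cost of a constant factor, we may therefore assume that $P\subset\mathbb{R}\times[-1,1]$ and that all witnesses have radius at least $1$.

The points whose witness has radius at least $16/\varepsilon$ number $O^*(\varepsilon^{-\lfloor k/2\rfloor})$, by Lemma 5.2 applied after scaling by $\varepsilon/16$. Sort the others into $O(\log\varepsilon^{-1})$ dyadic classes by radius, keep the largest class, and scale down. Now all radii lie in $[1,2]$, and $P\subset[0,\Lambda]\times[-1,1]$ has points with $x=0$ and with $x=\Lambda$. For odd $k$, Lemma 5.2 completes the proof. So let $k=2m$.

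Suppose first that $\Lambda<24$. The witness of $p$ misses the disk of radius $\varepsilon$ around $p$. Hence $|P|=O(\varepsilon^{-2})$, which suffices for $k\ge4$. If $k=2$, the first witness strip of $p$ has slope in $[-1,1]$, possibly after the axes are exchanged. By Lemma 2.3(a), an $\varepsilon$-half-tube of this slope at $p$ misses both strips, and so contains no other point of $P$. Sort the points by the choice of axes and by the side of the half-tube. Up to reflections, we obtain four $\varepsilon$-free sets, and Theorem 4.4 applies.

Now let $\Lambda\ge24$. By symmetry it suffices to count the points in $H=[0,\Lambda/2]\times[-1,1]$. For such a point $p$, let $\sigma_1$ be a strip of its witness that contains a rightmost point of $P$. The points for which $\sigma_1$ misses $H$ form a $(k-1)$-isolated set. There are $O^*(\varepsilon^{-m})$ of them, and we discard them. Lemma 2.3(b) applies to the rest.

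Divide all $x$-coordinates by $\Lambda$. Write the witness strips of $p$ as $\sigma_i=\{|h_i|\le1\}$, with $h_i(p)>1+\varepsilon$ and $|\partial_yh_i|\le1$. Define the *reach* of $\sigma_i$ as
$$R_i=h_i(p)/|\partial_xh_i|\in(0,\infty].$$
Then $R_1\ge1/12$, and $\sigma_1$ has slope in $[-14,14]$. Number the other strips so that $R_2\ge\dots\ge R_k$. The reach has two properties.

- (i) Every point of $P$ in $\sigma_i$ satisfies $|x-x_p|\le4R_i$. Indeed, $|\partial_xh_i|\,|x-x_p|\le h_i(p)+3$.
- (ii) $\sigma_i$ misses the rectangle $|x-x_p|\le\varepsilon R_i/4$, $|y-y_p|\le\varepsilon/8$. Indeed, on it $h_i\ge(1-\varepsilon/4)h_i(p)-\varepsilon/8>1$.

By Lemma 2.3(a), some $\varepsilon$-half-tube $T_p$ at $p$, parallel to $\sigma_1$, misses $\sigma_1$ and $\sigma_2$. Sort the points by the side of $T_p$. If $k\ge4$, sort them also by $\rho(p)=\min\{R_3,1/12\}$, using the range $\rho(p)\le\varepsilon$ and $O(\log\varepsilon^{-1})$ ranges $\rho<\rho(p)\le2\rho$.

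We claim that $T_p$ contains $O^*(\varepsilon^{-(m-1)})$ other points of the class of $p$. For $k=2$ it contains none. For $k\ge4$, these points lie in $\sigma_3\cup\dots\cup\sigma_k$. By (i), they are within horizontal distance $\min\{4R_3,1\}\le12\rho(p)$ of $p$. There are two cases.

- If $\rho(p)\le\varepsilon$, this part of $T_p$ is covered by $O(1)$ rectangles of size $\frac{\varepsilon}{48}\times\frac\varepsilon8$. By (ii), the first strip of any point of the class in such a rectangle misses the rectangle. So these points are $(k-1)$-isolated, and Lemma 5.2 allows $O^*(\varepsilon^{-(m-1)})$ of them.
- If $\rho<\rho(p)\le2\rho$, it is covered by $O(1/\varepsilon)$ rectangles of size $\frac{\varepsilon\rho}4\times\frac\varepsilon8$. Now the first *three* strips of any point of the class in such a rectangle miss it. So these points are $(k-3)$-isolated, and Lemma 5.2 allows $O^*(\varepsilon^{-(m-2)})$ per rectangle.

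This proves the claim. Within a class, draw an arc from $p$ to every other point in $T_p$. A digraph with out-degrees at most $\Delta$ has an independent set containing at least a $1/(2\Delta+1)$ fraction of its vertices. An independent set, with the slopes of its half-tubes, is $\varepsilon$-free up to a reflection. By Theorem 4.4, each class therefore has $O^*(\varepsilon^{-(m-1)}\varepsilon^{-3/2-\eta/2})$ points. Since $m+\frac12=\frac{k+1}2$, the lemma follows. □

For the lower bound we use Theorem 1.1 of Pohoata [8]: *for every $\eta>0$ and all sufficiently large $n$, there are points $p_1,\dots,p_n\in[0,1]^2$ and lines $\ell_i\ni p_i$ with $\operatorname{dist}(p_i,\ell_j)\ge n^{-2/3-\eta}$ for all $i\ne j$.*

**Lemma 5.4** *There are $(\varepsilon,k)$-critical planar sets of size $\Omega(\varepsilon^{-(k+1)/2})$ for odd $k\ge3$, and of size $\Omega(\varepsilon^{-(k+1)/2+\eta})$ for even $k\ge2$.*

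**Proof:** Let $j=3$ if $k$ is odd and $j=2$ if $k$ is even. We first find a set $Y\subset[0,1]^2$ with the following property. Each $p\in Y$ has $j$ affine functions $F$, with $F(p)=0$ and $|\partial_yF|=1$, such that at every other point of $Y$ one of them takes a value in $[2\varepsilon,2]$.

For $j=3$, take the grid of spacing $2\varepsilon$, which has $\Omega(\varepsilon^{-2})$ points. Use the functions $-v$, $v+u$, and $v-u$, where $(u,v)=(x-x_p,y-y_p)$.

For $j=2$, take $\Omega(\varepsilon^{-3/2+\eta})$ of Pohoata's pairs with separation at least $2\varepsilon$. After possibly exchanging the axes, at least half of the lines have slope in $[-1,1]$. Keep those pairs, and use the two signed vertical distances from the line of $p$.

In both cases put $h=F-1-3\varepsilon/2$. Then $|h(p)|>1+\varepsilon$, and every other point of $Y$ has $|h|<1$ for one of the $j$ functions.

Next let $A\subset\mathbb{R}$ be an $(\varepsilon,k-j)$-critical set of size $\Omega(\varepsilon^{-(k-j)/2})$, from Lemma 3.2. (If $k=j$, it is a single point.) Enlarge its witness intervals slightly, so that they cover points only in their interiors. Let
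$$P=\{p+(\zeta a,0):p\in Y,\ a\in A\}.$$
For small $\zeta>0$, the strict inequalities above continue to separate $p+(\zeta a,0)$ from all the other copies of $A$. To handle its own copy, turn each witness interval $[c-r,c+r]$ of $a$ into the function
$$h=y-y_p-\frac{x-x_p-\zeta c}{\zeta r}.$$

Every $q\in P$ now has $k$ affine functions with $|\partial_yh|=1$ and $|h(q)|>1+\varepsilon$, and every other point of $P$ has $|h|<1$ for one of them. Finally, stretch the $x$-axis by a large factor. The Euclidean distance from a point to the line $h=0$ tends to $|h|$. So eventually the strips of radius $1$ around these lines are witnesses. □

Lemmas 5.1, 5.3, and 5.4 give our main result.

**Theorem 5.5** *For every fixed $k\ge2$, the worst-case size of a smallest $(\varepsilon,k)$-certificate in the plane is*
$$f(\varepsilon,k)=\varepsilon^{-(k+1)/2+o(1)}\qquad(\varepsilon\to0).$$
*For odd $k\ge3$, it lies between $\Omega(\varepsilon^{-(k+1)/2})$ and $O^*(\varepsilon^{-(k+1)/2})$.*

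## 6 The Algorithm

Because Theorem 4.4 is one-sided, it bounds the output of a greedy sweep. This leads to a faster algorithm for $k=2$. Like [3], we use the real RAM with the floor function.

**Lemma 6.1** *Let $C$ be fixed, let $0<\delta<1$, and let $Z$ be a set of $n$ points in $[-C,C]^2$. In $O(n+\delta^{-5/2-\eta})$ time we can find $O(\delta^{-3/2-\eta})$ points of $Z$ that hit every $\delta$-half-tube with slope in $[-C,C]$ at every point of $Z$.*

**Proof:** By scaling and symmetry, assume that $Z\subset[-1,1]^2$ and consider only half-tubes that point to the right. Let $\gamma$ be a small constant multiple of $\delta$. The *grid lines* are the $O(\gamma^{-2})$ lines whose slope and intercept are multiples of $\gamma$ in $[-C-2,C+2]$. Over $[-1,1]$, the central line of each relevant half-tube is within $\gamma$ of a grid line. All distances in this proof are vertical.

For each grid line $\ell$ that passes within $\gamma$ of a point of $Z$, we first compute a *leader*. This is a point of $Z$ within $c\gamma$ of $\ell$, for a constant $c$, that is at least as far to the right as every point of $Z$ within $\gamma$ of $\ell$.

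To do so, store the rightmost point of $Z$ in each cell of a $\gamma\times\gamma$ grid. Cut the square into $O(\gamma^{-1/2})$ vertical bands of width $\sqrt\gamma$. Within a band, every grid line stays within $\gamma$ of one of $O(\gamma^{-3/2})$ segments, whose slopes are multiples of $\sqrt\gamma$ and whose initial heights are multiples of $\gamma$. For each segment, scan the $O(\gamma^{-1/2})$ cells within $2\gamma$ of it and record the rightmost stored point. The leader of $\ell$ is the rightmost point recorded for its segments, one per band, if there is such a point. This takes $O(n+\gamma^{-5/2})$ time.

Now process the grid lines that have leaders, in right-to-left order of the leaders. If the current line $\ell$ is unmarked, select its leader and mark the $O(1/\gamma)$ grid lines that pass within $(c+1)\gamma$ of that point.

Give each selected point the slope of the line that selected it. All points selected earlier are more than $(c+1)\gamma$ from that line, and $|D|$ is symmetric when the $x$-coordinates tie. So the resulting set is $\gamma$-free, and Theorem 4.4 gives the bounds on size and time.

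After $\ell$ is processed, some selected point is within $(c+1)\gamma$ of $\ell$ and at least as far to the right as its leader. With $(c+2)\gamma\le\delta$, this point lies in every half-tube that $\ell$ approximates. □

We use two results of Chung, Maheshwari, and Smid [3] on planar 2-line center. A $10$-approximation can be computed in $O(n)$ time, and a $(1+\varepsilon)$-approximation in $O((n/\varepsilon)\log\varepsilon^{-1})$ time. The algorithm has three steps.

1. Compute a $10$-approximation. If its radius is $0$, return it. Otherwise scale so that its radius is $1$, which gives $1/10\le w^*\le1$. Divide $P$ between the two strips, and let $\delta=\varepsilon/20$.
2. For each part $Z$, choose orthonormal coordinates in which $Z\subset[0,\Lambda]\times[-1,1]$ and both $x=0$ and $x=\Lambda$ are attained.
   - (a) If $\Lambda<24$, apply Lemma 6.1 to $Z$ with $C=24$. Apply it again with the axes exchanged.
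   - (b) If $\Lambda\ge24$, divide the $x$-coordinates by $\Lambda$ and apply Lemma 6.1, with $C=24$, separately to the points with $x\le1/2$ and to those with $x\ge1/2$. Also select a leftmost and a rightmost point of $Z$.
3. Let $Q$ be the set of all selected points, in their positions from Step 1. Compute a $(1+\varepsilon/2)$-approximation for $Q$, with common radius $r$. Return the strips with the same axes and radius $r+\delta$.

**Lemma 6.2** *The returned strips cover $P$.*

**Proof:** We have $r\le(1+\varepsilon/2)w^*\le2$. Suppose that $p\in Z$ is at distance more than $\delta$ from both strips $\sigma_1,\sigma_2$ of radius $r$. We find a point of $Q$ outside both, which is a contradiction.

In case (a), $\sigma_1$ has slope in $[-1,1]$ for one of the two choices of axes. By Lemma 2.3(a), a half-tube of that slope at $p$ misses both strips. It contains a point of $Q$.

In case (b), suppose by symmetry that $p\in H=[0,\Lambda/2]\times[-1,1]$ and that $\sigma_1$ contains the selected rightmost point. If $\sigma_1$ meets $H$, then its slope after rescaling lies in $[-14,14]$ by Lemma 2.3(b), and the same argument applies. Otherwise take a horizontal half-tube at $p$ that misses $\sigma_2$. It contains a point of $Q\cap H$, and this point lies in neither strip. □

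The returned radius is at most $(1+\varepsilon)w^*$, because $\delta\le\varepsilon w^*/2$. Using Lemma 6.1 with $\eta/2$ in place of $\eta$, we have $|Q|=O(\varepsilon^{-3/2-\eta/2})$, so Step 3 takes $O(\varepsilon^{-5/2-\eta})$ time.

**Theorem 6.3** *For every fixed $\eta>0$, given $n$ points in the plane and $0<\varepsilon<1$, we can compute two strips of radius at most $(1+\varepsilon)w^*$ that cover the points in $O(n+\varepsilon^{-5/2-\eta})$ time.*

The constants in Theorem 4.4 grow very quickly as $\eta\to0$, and we have not determined the true lower-order factor in Theorem 5.5. The exact exponent for cylinders in dimension $d\ge3$ is also left open.
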